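# Performative Prediction without a Convex Risk: Learning through the Rigidity of KL-Convex Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Performative prediction concerns learning problems in which the deployed model changes the distribution of the data. The reparameterization method of Chen, Tang, Ho and Liu (2024) rests on two convexity assumptions. The risk is convex in the $k$-dimensional parameter of the induced distribution, and the KL divergence from each target distribution to the induced one is convex in the $d$-dimensional model parameter. The second assumption is there to make a subroutine work. We ask which distribution maps satisfy it, and what it gives on its own.

We show that it is rigid. For a regular parametric family, every such map is a linear map to $\mathbb R^k$ followed by a diffeomorphism with locally Lipschitz derivative, even when no continuity is assumed. We then drop the first assumption. For any known bounded loss, a two-level algorithm has regret $\widetilde O(N^{(k+2)/(k+4)})$ after $N$ samples, with polynomial dependence on $d$, and this exponent is optimal. For $k\le7$ it improves on the exponent $5/6$ that Chen et al. obtain under both assumptions.

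## 1 Introduction

In *performative prediction* (Perdomo et al., 2020), deploying a model $\theta\in\Theta\subset\mathbb R^d$ induces a data distribution $\mathcal D(\theta)$. A lender's scoring rule changes who applies, and a seller's prices change what is bought. The learner does not know $\mathcal D(\cdot)$ and wants to minimize the performative risk
$$\mathsf{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}\,\ell(z;\theta).$$
After deploying $\theta_1,\dots,\theta_N$ and observing $z_t\sim\mathcal D(\theta_t)$, it has regret
$$\mathcal R_N=\sum_{t=1}^N\ell(z_t;\theta_t)-N\inf_\theta\mathsf{PR}(\theta).$$

Chen et al. (2024) take $\mathcal D(\theta)=P_{\varphi(\theta)}$, where $(P_x)_{x\in\Phi}$ is a known family, $\Phi\subset\mathbb R^k$, and $\varphi$ is unknown. Their outer loop optimizes the risk over $\Phi$, and their Assumption 1 makes that problem convex. Their inner loop looks for a model inducing a requested $y\in\Phi$. For this purpose their Assumption 2a requires that
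$$\theta\mapsto \mathsf{KL}(P_y\,\|\,P_{\varphi(\theta)})\quad\text{is convex for every }y\in\Phi. \tag{1}$$

For a single target, (1) is an ordinary convexity condition. But targets lie on all sides of $\varphi(\theta)$, and a bend in $\varphi$ that helps convexity for one target hurts it for the opposite one. This suggests a question:

*Which distribution maps satisfy (1), and how much can be learned from (1) alone?*

### 1.1 Our Contributions

**Rigidity.** Condition (1) forces $\varphi(\theta)=\psi(A\theta)$ on the interior of $\Theta$, where $A$ is a $k\times d$ matrix and $\psi$ is a diffeomorphism with locally Lipschitz derivative. The population reacts only to $k$ linear scores of the model. The sets of models inducing the same distribution are parallel affine slices of $\Theta$.

**Optimal Regret without a Convex Risk.** We use this structure to determine the minimax regret exponent when the risk is arbitrary.

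**Theorem 1 (Informal).** *Suppose that the family is regular and the divergences in (1) are convex and Lipschitz. For every known bounded loss, there is an algorithm with expected regret*
$$\widetilde O\big(N^{\frac{k+2}{k+4}}+\mathrm{poly}(d)\,N^{\frac{\min\{k+2,\,4\}}{k+4}}\big).$$
*The exponent $\frac{k+2}{k+4}$ cannot be improved.*

For binary outcomes the rate is $N^{3/5}$, whatever the number of model parameters. For $k\ge3$, the polynomial in $d$ multiplies only a lower-order term. The rate $\widetilde O(N^{5/6})$ is attainable without a convex risk exactly when $k\le8$.

The loss may be discontinuous in $\theta$, and models inducing the same distribution may have different risks. No KL estimation oracle is needed. Unlike Chen et al., we require a regular family and evaluate the loss at models that have not been deployed. Our guarantee concerns samples, not running time.

### 1.2 Related Work

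**Performative Prediction.** Chen et al. (2024) state a regret bound of $\widetilde O((d+k)N_{\mathsf{KL}}^{1/6}N^{5/6})$ under both assumptions, where $N_{\mathsf{KL}}$ is the sample cost of estimating a divergence. Work on hidden convexity (Fatkhullin et al., 2024; Barakat et al., 2026) likewise assumes that the objective is convex after a change of variables.

The closest result for arbitrary risks is due to Jagadeesan et al. (2022). For Lipschitz distribution maps they obtain exponent $\frac{d_0+1}{d_0+2}$, where the zooming dimension $d_0$ can be as large as $d$. For the linear location families of Miller et al. (2021) they obtain exponent $1/2$. We adopt their feedback model and their idea of alternating between learning the map and eliminating models.

**Convex Likelihoods.** Reid et al. (2012) characterize convex composite losses by a differential inequality, assuming a smooth invertible link. Dümbgen et al. (2017) show that a univariate distribution function $F$ has a Lipschitz density if $F$ and $1-F$ are log-concave. This is a one-dimensional precedent for our smoothness conclusion. Sablica et al. (2026) show that global concavity singles out the logit among reference-ratio models. We have not found an earlier theorem deriving the index structure $\psi(A\theta)$ from (1). Our constant-kernel argument parallels the one for self-concordant functions (Nesterov and Nemirovskii, 1994).

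**Index Bandits and Convex Approximation.** Tyagi et al. (2016) assume a twice differentiable, well-conditioned reward $g(A\theta)$. They estimate the subspace first and obtain exponent $\frac{k+1}{k+2}$ for $k\ge3$. Kang et al. (2025) and Dey et al. (2026) study single-index bandits. In our setting, the index structure, smoothness and conditioning are all consequences of (1).

The exponent $\frac{k+2}{k+4}$ is familiar from twice differentiable bandits on a known $k$-dimensional domain (Liu et al., 2021). Our smoothness bound degenerates at the boundary, so we use convexity instead. Simchowitz et al. (2018) study adaptive sampling of univariate convex functions. Our covering lemma is a functional version of known bounds on Macbeath regions, and its proof adapts the polarity and volume-product idea of Arya et al. (2020).

### 1.3 Key Notations

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. The sets $\Theta\subset\mathbb R^d$ and $\Phi\subset\mathbb R^k$ are compact and convex with nonempty interiors. We normalize them so that $B(0,\rho)\subset\Theta\subset B(0,1)$ and $\operatorname{diam}\Phi=1$. Let
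$$\delta(x)=\operatorname{dist}(x,\partial\Phi),\qquad K(y,x)=\mathsf{KL}(P_y\|P_x),\qquad \Delta(\theta)=\mathsf{PR}(\theta)-\inf\mathsf{PR}.$$
The derivatives $\nabla K$ and $\nabla^2K$ are taken in the second argument.

Positive constants $c,C$ depend only on the family and on $\Phi$, and may change between occurrences. The symbol $\mathrm{poly}$ denotes $C(dL/\rho)^a$ for an absolute constant $a$, where $L$ is defined below. We put $\iota=\log(eNdL/\rho)$.

### 1.4 Structure of the Paper

Section 2 gives the assumptions, a warmup and some basic facts. Section 3 states the rigidity theorem and outlines how we use it. Section 4 presents the algorithm and the matching regret bounds. Full proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Problem Formulation

**Assumption A (Regular family).** The distributions $P_x$ have densities and are defined for $x$ in an open set $O\supset\Phi$. The function $K$ is $C^2$ on $O\times O$ and positive off the diagonal. The Fisher information $I(x)=\nabla^2K(x,x)$ is positive definite, and $|x-x'|\le C\,\mathsf{TV}(P_x,P_{x'})$ on $\Phi$.

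The last condition is Assumption 2c of Chen et al. Assumption A holds for minimal exponential families when $\Phi$ lies in the interior of the natural or mean parameter space.

**Definition 1.** A map $\varphi$ from $\Theta$ onto $\Phi$ is *KL-convex* if $K_y(\theta):=K(y,\varphi(\theta))$ is convex for every $y\in\Phi$. For $L\ge1$, let $\mathcal F$ be the class of KL-convex maps for which every $K_y$ is $L$-Lipschitz.

Surjectivity says that every target can be induced, as the inner loop of Chen et al. requires. The Lipschitz condition is the consequence they draw from their Assumption 2b.

The learner knows $\Theta$, $\Phi$, the family, $L$, $N$ and a measurable loss $\ell$ with values in $[0,1]$. It does not know $\varphi\in\mathcal F$.

### 2.2 Warmup Setting: When the Data Are Gaussian and $\varphi$ is Smooth

Let $P_x=\mathcal N(x,\mathrm{Id})$, so that $K_y=\frac12|\varphi-y|^2$. Convexity in direction $v$ reads
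$$|D\varphi\,v|^2+\langle\varphi-y,\,D^2\varphi[v,v]\rangle\ge0 .$$
Choosing the worst $y$ in $B(\varphi,\delta(\varphi))$ gives
$$\delta(\varphi)\,|D^2\varphi[v,v]|\le|D\varphi\,v|^2 .$$
If every $y\in\mathbb R^k$ were a target, $\varphi$ would have to be affine. With bounded targets it may bend, but only in directions in which it already moves.

### 2.3 Useful Facts: Targets Serve as Coordinates

**Lemma 1.** *Under Assumption A, the following hold.*

*(a) On $\Phi$, we have $c|x-y|^2\le K(y,x)\le C|x-y|^2$, and $\nabla K,\nabla^2K$ are bounded. Also $\mathsf{TV}(P_x,P_y)\le L_P|x-y|$ for a constant $L_P\ge1$.*

*(b) For $x\in\Phi$ and $|g|\le c$, there is $y=y(x,g)\in O$ with*
$$\nabla K(y,x)=g,\qquad c|g|\le|y-x|\le C|g|,\qquad y=x-I(x)^{-1}g+o(|g|).$$
*In particular, there is a constant $c_0>0$ such that $y\in\Phi$ whenever $|g|\le c_0\delta(x)$.*

*(c) There are a finite set $Y\subset\Phi$ and a constant $\kappa$ such that*
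$$|x-x'|\le\kappa\max_{y\in Y}|K(y,x)-K(y,x')|\qquad(x,x'\in\Phi).$$

*(d) For $\tau\le\frac12$ and $x\in\Phi$, one can use $C\tau^{-2}\log(N/\tau)$ samples of $P_x$ to produce $\hat x\in\Phi$ with $\Pr(|\hat x-x|>\tau)\le\tau/N^2$.*

By (c), every map in $\mathcal F$ is $\kappa L$-Lipschitz.

## 3 Optimizing $\mathsf{PR}$ via Rigidity: An Overview of Our Solution

**Theorem 2 (Rigidity of KL-convex maps).** *Under Assumption A, let $\varphi$ be KL-convex. There are a linear surjection $A:\mathbb R^d\to\mathbb R^k$ and a diffeomorphism $\psi$ from $A(\operatorname{int}\Theta)$ onto an open subset of $\operatorname{int}\Phi$, with locally Lipschitz derivative, such that*
$$\varphi(\theta)=\psi(A\theta)\qquad(\theta\in\operatorname{int}\Theta).$$
*Writing $J=D\varphi(\theta)$ and $\delta=\delta(\varphi(\theta))$, we have for all $v,w\in\mathbb R^d$ and $n\in\mathbb R^k$,*
$$|D^2\varphi(\theta)[v,w]|\le\frac C\delta\,|Jv|\,|Jw|\quad\text{for almost every }\theta, \tag{2}$$
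$$|J^\top n|\ge c\,\delta\,|n|\quad\text{for every }\theta\in\operatorname{int}\Theta. \tag{3}$$

Thus adding parameters never helps to satisfy (1). Any KL-convex map descends to an invertible one on a $k$-dimensional domain.

**Example 1 (Discrete choice).** Let $p_1,\dots,p_m$ be positive log-concave functions on an open convex subset of $\mathbb R^d$, with $\sum_ip_i=1$. The proof of Theorem 2 shows that $(p_1,\dots,p_m)$ depends on at most $m-1$ linear functions of $\theta$. In particular, a binary response model with positive probabilities and concave log-likelihood is necessarily a single-index model.

**Example 2 (The shape of $\Phi$ matters).** Take Gaussian data in $\mathbb R^2$ and $\Theta=[0.1,0.2]^2\times[-w_0,w_0]$ with $w_0$ small. Put
$$\varphi(u_1,u_2,w)=\big(w,\;w^2(2-e^{u})\big),$$
where $u=u_1$ if $w\ge0$ and $u=u_2$ otherwise. Condition (1) holds for every target in the image of $\varphi$, which is not convex. Yet $\varphi$ does not factor through any linear map to $\mathbb R^2$.

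**Summary of our proposed procedure.** The outer algorithm keeps a set $S$ of nearly optimal models. The inner algorithm halves the uncertainty about $\varphi$ on $S$, say from $\epsilon$ to $\epsilon/2$. To keep regret low, it must take most of its samples in $S$, which can be an arbitrary set.

Theorem 2 reduces this task from $d$ dimensions to $k$. It does not supply a uniform second-derivative bound, because (2) degenerates near $\partial\Phi$, where the optimum may lie. We therefore learn the finitely many convex functions $K_y$, $y\in Y$, which determine $\varphi$ by Lemma 1(c). About $\epsilon^{-k/2}$ deployments in $S$ suffice.

## 4 Our Algorithm and its Performance Guarantee

The algorithm maintains a set $V\subset\mathcal F$ of candidate maps, initially $\mathcal F$. To *measure $\theta$ with tolerance $\tau$*, it deploys $\theta$, computes $\hat x$ by Lemma 1(d), and removes from $V$ every $f$ with $|f(\theta)-\hat x|>\tau$. The measurement is *accurate* if $|\varphi(\theta)-\hat x|\le\tau$. Define
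$$\operatorname{wid}(V,S)=\sup\{|f(\theta)-f'(\theta)|:f,f'\in V,\ \theta\in S\}.$$

### 4.1 The Outer Algorithm: An Elimination Approach

> **Algorithm 1: Eliminate.**
>
> 1. Set $S_0=\Theta$, $\epsilon_j=2^{-j}$ and $\epsilon_*=\min\{1,(L^{k/2}\iota/N)^{2/(k+4)}\}$. If $k\ge2$, find an anchor (Lemma 3).
> 2. For $j=0,1,\dots$, while $\epsilon_j>\epsilon_*$:
>    - Call $\mathsf{Refine}(S_j,\epsilon_j)$, so that $\operatorname{wid}(V,S_j)\le\epsilon_{j+1}$.
>    - Choose $f\in V$ and put $\widehat R(\theta)=\mathbb E_{z\sim P_{f(\theta)}}\ell(z;\theta)$.
>    - Set $S_{j+1}=\{\theta\in S_j:\widehat R(\theta)\le\inf_{S_j}\widehat R+3L_P\epsilon_{j+1}\}$.
> 3. Deploy any model in the last set $S_j$ for the remaining samples.

The algorithm stops after $N$ samples. If an inaccurate measurement makes an instruction impossible, it deploys $0$ from then on.

**Lemma 2 (Surviving models are nearly optimal).** *If all measurements are accurate and each call to $\mathsf{Refine}$ achieves the stated width, then*
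$$\{\Delta\le L_P\epsilon_j\}\subset S_j\subset\{\Delta\le5L_P\epsilon_j\}.$$

### 4.2 Inner Algorithm: Halving the Uncertainty Using $\mathsf{Refine}$

Fix a ball $B(y_0,r)\subset\Phi$. An *anchor* is a model $\theta_0$ such that $B(\theta_0,b_0)\subset\Theta$ for a known $b_0\ge1/\mathrm{poly}$, and $|f(\theta_0)-y_0|\le r/2$ for all $f\in V$.

**Lemma 3 (Finding an anchor).** *An anchor can be found with $\mathrm{poly}\cdot\iota$ samples in expectation.*

For $f\in\mathcal F$, let $A_f$ be the linear map in Theorem 2. Experiments near the anchor reveal its kernel, and hence identify equivalent models throughout $\Theta$.

**Lemma 4 (Finding the subspace).** *Given an anchor and $\gamma\in(0,1]$, one can use $\mathrm{poly}\cdot\log(2/\gamma)$ accurate measurements of tolerance $\gamma/\mathrm{poly}$ to find a $k$-dimensional subspace $W$ such that*
$$\operatorname{dist}(v,\ker A_f)\le\gamma|v|\qquad\text{for all }v\perp W\text{ and all remaining }f\in V.$$

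**Lemma 5 (Covering).** *Let $U:\mathbb R^k\to\mathbb R$ be convex and $\Lambda$-Lipschitz. Let $0<\epsilon\le\Lambda$ and $0<\lambda\le1$. Put $G=U+\Lambda|\cdot|^2$ and*
$$M(x)=\{v:G(x+v)+G(x-v)-2G(x)\le\epsilon\}.$$
*Every $X\subset B(0,1)$ is covered by at most $C_{k,\lambda}(\Lambda/\epsilon)^{k/2}$ sets $x_i+\lambda M(x_i)$ with $x_i\in X$.*

For $f\in\mathcal F$, write $K_y^f(\theta)=K(y,f(\theta))$. Extend this function to $\mathbb R^d$ as the supremum of its tangent planes at interior points of $\Theta$. The extension is convex and $L$-Lipschitz. By Theorem 2, it is invariant under translations in $\ker A_f$.

> **Algorithm 2: $\mathsf{Refine}(S,\epsilon)$.** Let $c_1>0$ be a sufficiently small constant.
>
> **If $k=1$:** while some $\theta\in S$ has $\operatorname{wid}(V,\{\theta\})>\epsilon/2$, measure it with tolerance $c_1\epsilon/(dL^2)$.
>
> **If $k\ge2$:**
> 1. Find $W$ by Lemma 4 with $\gamma=c_1\epsilon/L$. Let $\Pi$ be the orthogonal projection onto $W$.
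> 2. On $W$, define $U_y=\sup_{f\in V}K_y^f$ for $y\in Y$, and $U=\sum_{y\in Y}U_y$.
> 3. Apply Lemma 5 to $X=\Pi S$, with $\Lambda=|Y|L$ and $\lambda=c_1$. Write the centers as $\Pi\theta_i$ with $\theta_i\in S$.
> 4. Measure each $\theta_i$ with tolerance $c_1\epsilon$.

**Theorem 3 (Guarantee for $\mathsf{Refine}$).** *Suppose that $\operatorname{wid}(V,S)\le\epsilon\le1$ and all measurements are accurate. Then $\mathsf{Refine}$ ends with $\operatorname{wid}(V,S)\le\epsilon/2$.*

- *If $k=1$, it makes at most $\mathrm{poly}\cdot\epsilon^{-1/2}\log(2/\epsilon)$ measurements, all in $S$, with tolerance $\epsilon/\mathrm{poly}$.*
- *If $k\ge2$, it makes at most $C(L/\epsilon)^{k/2}$ measurements in $S$ with tolerance $c_1\epsilon$. It makes at most $\mathrm{poly}\cdot\log(2/\epsilon)$ other measurements, with tolerance $\epsilon/\mathrm{poly}$.*

### 4.3 Putting All Pieces Together

**Theorem 4 (Regret in $N$).** *Under Assumption A, for every $\varphi\in\mathcal F$ and every known loss with values in $[0,1]$, Algorithm 1 satisfies*
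$$\mathbb E\,\mathcal R_N\le C\,L^{\frac k{k+4}}\,\iota^{\frac2{k+4}}\,N^{\frac{k+2}{k+4}}+\mathrm{poly}\cdot\iota^2\,N^{\frac{\min\{k+2,\,4\}}{k+4}}.$$

*Proof Sketch.* The phase at accuracy $\epsilon$ measures about $\epsilon^{-k/2}$ surviving models. Each measurement takes about $\epsilon^{-2}$ samples, and each sample costs regret $O(\epsilon)$. Stopping at $\epsilon_*$ gives $\epsilon_*^{-1-k/2}+N\epsilon_*$. Locating the subspace adds $\mathrm{poly}\cdot\epsilon_*^{-2}$ when $k\ge2$. Appendix E gives the details.

**Theorem 5 (Matching lower bound).** *Suppose that Assumption A holds and $\nabla^2K(y,x)\succ0$ for all $x,y\in\Phi$. For every $d\ge k$, there are a domain $\Theta$ with $\rho\ge c$, a constant $L\le C$, and a known loss with values in $[0,1]$ such that, for every $N$, every algorithm has*
$$\sup_{\varphi\in\mathcal F}\mathbb E\,\mathcal R_N\ge c\,N^{\frac{k+2}{k+4}}.$$

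The additional hypothesis holds for every minimal exponential family in its natural parameter, and for every regular family on a sufficiently small $\Phi$. It also holds for categorical distributions in their mean parameter. In that case the loss we construct is affine in $\theta$, so convexity of the loss does not improve the exponent.

## 5 Practical Consideration and Future Works

Algorithm 1 manipulates a set of candidate maps and globally minimizes known functions. For arbitrary losses, global minimization is unavoidable even if $\varphi$ is known. We leave open whether convex losses admit an efficient implementation. Our constants can be exponential in $k$, and we have not optimized the polynomial in $d$.

Access to the loss matters. If $\varphi$ records the first $k$ coordinates and the loss depends only on the others, then hiding the loss leaves an arbitrary black-box problem in $d-k$ variables.

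## A Appendix Arrangement

Appendix B proves Lemma 1. Appendix C proves rigidity and verifies the examples. Appendix D analyzes the two algorithms. Appendix E proves the regret bounds.

## B Omitted Proof for Section 2

*Proof of Lemma 1.* (a) We have $K(x,x)=0$ and $\nabla K(x,x)=0$. Taylor's theorem gives the quadratic bounds near the diagonal, and compactness gives them elsewhere. Pinsker's inequality gives the bound on total variation.

(b) Let $H(y)=\nabla K(y,x)$. Differentiating the identity $\nabla K(x,x)=0$ gives $DH(x)=-I(x)$. By uniform continuity,
$$y\mapsto y+I(x)^{-1}(H(y)-g)$$
is a $\frac12$-contraction on a ball about $x$ whose radius does not depend on $x\in\Phi$. It preserves that ball when $|g|\le c$. Its fixed point has the stated properties.

(c) Let $(y_i)$ be dense in $\Phi$. If the claim fails, there are $x_n\ne x_n'$ with
$$|K(y_i,x_n)-K(y_i,x_n')|<|x_n-x_n'|/n\qquad(i\le n).$$
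Pass to a subsequence along which $x_n\to x$, $x_n'\to x'$ and $(x_n-x_n')/|x_n-x_n'|\to u$. Then $K(y,x)=K(y,x')$ for all $y\in\Phi$, and taking $y=x$ gives $x'=x$. Consequently $\langle\nabla K(y,x),u\rangle=0$ for all $y\in\Phi$. Differentiating along segments from $x$ gives $\langle I(x)(y-x),u\rangle=0$ for all $y\in\Phi$. Since $\Phi$ has interior, $I(x)u=0$, a contradiction.

(d) We use the estimator of Yatracos (1985). Take a $c\tau$-net of $\Phi$ of size at most $(C/\tau)^k$. For each ordered pair of net points, consider the event that the first density exceeds the second. Choose the net point $\hat x$ whose probabilities for these events are closest in maximum norm to the empirical frequencies.

Let $x'$ be the net point nearest to $x$, and let $\xi$ be the largest sampling error among these events. Then $\mathsf{TV}(P_{\hat x},P_{x'})\le2\,\mathsf{TV}(P_{x'},P_x)+2\xi$. Hoeffding's inequality, a union bound and Assumption A finish the proof. ∎

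## C Omitted Proofs for Section 3

*Proof of Theorem 2.* For each $y\in\Phi$, choose $\theta_y$ with $\varphi(\theta_y)=y$. Thus $K_y(\theta_y)=0$.

**Step 1: Continuity.** Finite convex functions are locally Lipschitz on $\operatorname{int}\Theta$. By Lemma 1(c), so is $\varphi$.

**Step 2: Interior models induce interior parameters.** Suppose that $\theta\in\operatorname{int}\Theta$ and $x=\varphi(\theta)\in\partial\Phi$. The set
$$\mathcal T=\{s(x'-x):s>0,\ x'\in\operatorname{int}\Phi\}$$
is an open convex cone not containing $0$. Let $\mathcal T^*$ be its dual cone for the inner product $\langle I(x)\cdot,\cdot\rangle$.

These cones intersect. Otherwise, separation gives $w\ne0$ whose inner product is nonnegative on $\mathcal T$ and nonpositive on $\mathcal T^*$. The first property says $w\in\mathcal T^*$, and the second then forces $w=0$.

Take $w\in\mathcal T\cap\mathcal T^*$ and $g=-tI(x)w$. For small $t>0$, the point $y=y(x,g)=x+tw+o(t)$ lies in $\Phi\setminus\{x\}$. For every $x'\in\Phi$ we have $\langle g,x'-x\rangle\le0$, so
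$$K(y,x')\le K(y,x)+C|x'-x|^2.$$
Put $\theta_s=\theta+s(\theta-\theta_y)$ for small $s>0$. Step 1 gives $K_y(\theta_s)\le K_y(\theta)+O(s^2)$. Convexity gives $K_y(\theta_s)\ge(1+s)K_y(\theta)$. Since $K_y(\theta)>0$, this is a contradiction.

**Step 3: Averages are nearly preserved.** For $\theta,\theta'\in\Theta$ and $t\in[0,1]$, put
$$x=\varphi(t\theta+(1-t)\theta'),\qquad \bar x=t\varphi(\theta)+(1-t)\varphi(\theta'),\qquad \nu=t(1-t)|\varphi(\theta)-\varphi(\theta')|^2.$$
Convexity of $K_y$ and Taylor's theorem at $\bar x$ give, for all $y\in\Phi$,
$$K(y,x)\le tK(y,\varphi(\theta))+(1-t)K(y,\varphi(\theta'))\le K(y,\bar x)+C\nu.$$
Taking $y=\bar x$ gives $|x-\bar x|^2\le C\nu$. Expanding the left side at $\bar x$ then gives $\langle\nabla K(y,\bar x),x-\bar x\rangle\le C\nu$ for all $y\in\Phi$. By Lemma 1(b), this gradient can be any vector of length $c_0\delta(\bar x)$. Therefore
$$\delta(\bar x)\,|x-\bar x|\le C\nu. \tag{4}$$

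**Step 4: Smoothness.** Fix a closed ball in $\operatorname{int}\Theta$. For $\theta,\theta'$ in this ball, $\delta(\bar x)$ is bounded below, by Steps 1–2 and concavity of $\delta$. Hence (4) gives $|x-\bar x|\le C't(1-t)|\theta-\theta'|^2$, where $C'$ may depend on $\varphi$ and the ball.

Thus each coordinate of $\varphi$ becomes convex on adding $C'|\cdot|^2$ and concave on subtracting it. Such a function has a locally Lipschitz derivative (Cannarsa and Sinestrari, 2004, Corollary 3.3.8). By Rademacher's theorem, $\varphi$ has a second derivative almost everywhere, and it is symmetric wherever it exists.

At such a point, apply (4) to $\theta\pm sv$ with $t=\frac12$ and let $s\to0$. This gives $|D^2\varphi[v,v]|\le(C/\delta)|Jv|^2$. Polarizing with the vectors $av\pm w/a$ gives
$$|D^2\varphi[v,w]|\le\frac C{2\delta}\big(a^2|Jv|^2+a^{-2}|Jw|^2\big).$$
The infimum over $a>0$ proves (2).

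**Step 5: The kernel is constant.** Fix $v$ and let $h(\theta)=D\varphi(\theta)v$. On a closed ball in $\operatorname{int}\Theta$, the function $h$ is Lipschitz, and (2) gives $\|Dh\|\le C'|h|$ almost everywhere. Hence $\log(|h|^2+\eta)$ is $2C'$-Lipschitz there for every $\eta>0$.

Letting $\eta\to0$ shows that if $h$ vanishes at one point of the ball, it vanishes throughout. By connectedness, $\ker D\varphi$ is constant on $\operatorname{int}\Theta$. Slices of $\operatorname{int}\Theta$ parallel to this kernel are convex, so $\varphi$ is constant on each slice.

**Step 6: Rank and injectivity.** For a unit vector $n$, take $y=y(\varphi(\theta),c_0\delta n)\in\Phi$. Then
$$c\delta^2\le K_y(\theta)\le\langle\nabla K_y(\theta),\theta-\theta_y\rangle\le2c_0\delta\,|J^\top n|.$$
This proves (3), so the kernel has codimension $k$. Choose $A$ with this kernel. Then $\varphi=\psi\circ A$, and $D\psi$ is locally Lipschitz and everywhere invertible.

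Each fiber of $\psi$ is discrete by the inverse function theorem. It is also convex, being the image under $A$ of a set $\{K_y\le0\}\cap\operatorname{int}\Theta$. Hence $\psi$ is injective. ∎

**Derivations for Example 1.** For a categorical target $y$, the divergence is a constant minus $\sum_iy_i\log p_i(\theta)$, so it is convex. On any closed ball in the domain, $p$ is Lipschitz and its image lies in the interior of a convex body $\Phi$ inside the open simplex. Steps 3–5 use only these properties. Thus $\ker Dp$ is constant, and it has codimension at most $m-1$.

**Derivations for Example 2.** Every target has $0\le y_2\le w_0^2$. On either half of $\Theta$, the function $K_y=\frac12|\varphi-y|^2$ satisfies
$$\partial_{uu}K_y=2e^u(e^u-1)w^4+y_2e^uw^2\ge cw^2(w^2+y_2),$$
$$|\partial_{uw}K_y|\le C|w|(w^2+y_2),\qquad \partial_{ww}K_y=1+O(w_0^2).$$
Its Hessian is therefore positive semidefinite when $w_0$ is small. Since $K_y$ is $C^1$ across $w=0$, it is convex on $\Theta$. The kernel of $D\varphi$ is the $u_2$-axis for $w>0$ and the $u_1$-axis for $w<0$. No nonzero direction lies in both.

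## D Omitted Proofs for Sections 4.1 and 4.2

*Proof of Lemma 2.* The claim holds for $j=0$ because $\Delta\le1$. Suppose it holds for $j$. Since $\varphi\in V$, after refinement we have $|\widehat R-\mathsf{PR}|\le L_P\epsilon_{j+1}$ on $S_j$. Also $\inf_{S_j}\mathsf{PR}=\inf_\Theta\mathsf{PR}$. Thus $\widehat R-\inf_{S_j}\widehat R$ differs from $\Delta$ by at most $2L_P\epsilon_{j+1}$ on $S_j$. Both inclusions follow. ∎

*Proof of Lemma 3.* This is one run of an inner loop like that of Chen et al., using the gradient estimate of Flaxman et al. (2005). Choose a constant $\alpha\in(0,1)$ such that $K(y_0,x)\le\alpha$ implies $|x-y_0|\le r/4$. Put
$$h=K_{y_0},\qquad a=\frac{\alpha}{16L},\qquad b_0=a\rho,\qquad \Theta'=(1-a)\Theta.$$
Then $\Theta'+B(0,b_0)\subset\Theta$ and $\min_{\Theta'}h\le La$.

Let $\tilde h$ be the average of $h$ over balls of radius $b_0$. It is convex and within $La$ of $h$ on $\Theta'$. For $u$ uniform on the unit sphere,
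$$\nabla\tilde h(\theta)=(d/b_0)\,\mathbb E[h(\theta+b_0u)u].$$
Measure $\theta+b_0u$ with tolerance $\tau$ and use $(d/b_0)K(y_0,\hat x)u$ as a gradient estimate. Its norm is at most $Cd/b_0$. Its bias is at most $Cd\tau/b_0$, since $\mathbb E|\hat x-\varphi(\theta+b_0u)|\le2\tau$.

The average $\bar\theta$ of $T$ iterates of projected stochastic gradient descent on $\Theta'$ therefore satisfies
$$\mathbb E\,h(\bar\theta)\le3La+(Cd/b_0)(T^{-1/2}+\tau)\le\alpha/2$$
for suitable $T,1/\tau\le\mathrm{poly}$.

Measure $\bar\theta$ with tolerance $r/8$, and accept it if $|\hat x-y_0|\le3r/8$. An accepted point is an anchor. By Markov's inequality and Lemma 1(d), acceptance has probability at least $1/4$. Repeat until acceptance. ∎

The models in this search may be rounded to a sufficiently fine finite grid. The whole algorithm then has finitely many possible measurement histories, so its later choices raise no measurability issue.

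*Proof of Lemma 4.* If $d=k$, take $W=\mathbb R^d$. Otherwise, fix any $f$ that remains in $V$ after the measurements below. The procedure itself does not depend on $f$.

On the ball about $\theta_0$ of radius $b_1=\min\{b_0/2,r/(4\kappa L)\}$, we have $\delta(f)\ge r/4$. By (2) and (3), $Df$ is $\beta$-Lipschitz there with $\beta=CL^2$, and its $k$ singular values are at least a constant $\sigma>0$. Put
$$b=\min\{b_1,\sigma/(30\beta\sqrt d)\},\qquad \tau=c'\gamma\sigma b/\sqrt d,$$
where $c'$ is a small absolute constant. All measurements use tolerance $\tau$.

Measure $\theta_0$ and its translates by $b$ along the $d$ coordinate axes. Let $\hat J$ be the matrix of difference quotients. Throughout $B(\theta_0,b)$,
$$\|\hat J-Df\|\le\sqrt d\,(\beta b/2+2\tau/b)+\beta b\le\sigma/10.$$
Thus $\hat J$ has rank $k$, and its pseudoinverse satisfies $\|\hat J^+\|\le1/(0.9\sigma)$.

Let $v_1,\dots,v_{d-k}$ be an orthonormal basis of $\ker\hat J$. For each $i$, start at $\theta^0=\theta_0+(b/2)v_i$ and make $T=\lceil\log_9(\sigma b/\tau)\rceil$ updates
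$$\theta^{t+1}=\theta^t-\hat J^+\hat e_t.$$
Here $\hat e_t$ is the measured value of $e_t=f(\theta^t)-f(\theta_0)$, so $|\hat e_t-e_t|\le2\tau$. We have $|e_0|\le\sigma b/20$. While the iterates stay in the ball,
$$|e_{t+1}|\le2\tau+|\hat e_t|/9\le|e_t|/9+3\tau,$$
so $|e_t|\le9^{-t}\sigma b/20+4\tau$. The total length of the updates is then at most $b/16+7\tau T/\sigma\le b/2$. By induction, all iterates stay in the ball and $|e_T|\le5\tau$.

Put $u_i=\theta^T-\theta_0$. Then $e_T=\bar Ju_i$, where $\bar J$ averages $Df$ over a segment. The matrix $\bar J$ vanishes on $\ker A_f$ and has $k$ singular values at least $0.8\sigma$. Its kernel is therefore exactly $\ker A_f$, and $\operatorname{dist}(u_i,\ker A_f)\le7\tau/\sigma$.

The projection of $u_i$ onto $\ker\hat J$ is $(b/2)v_i$. Hence $v=\sum_ia_iu_i$ satisfies $|v|\ge(b/2)|a|$ and
$$\operatorname{dist}(v,\ker A_f)\le7\sqrt d\,\tau|a|/\sigma\le\gamma|v|.$$
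Take $W$ to be the orthogonal complement of the $u_i$. ∎

*Proof of Lemma 5.* Constants in this proof depend only on $k$ and $\lambda$. Each $M(x)$ is a symmetric convex body. It lies in the unit ball, because its defining second difference is at least $2\Lambda|v|^2$.

**From packing to covering.** We first claim that
$$x'\in x+\tfrac12M(x)\quad\Longrightarrow\quad M(x)\subset4M(x'). \tag{5}$$
Subtract a supporting affine function so that $G\ge G(x)=0$. Then $G\le\epsilon$ on $x+M(x)$. For $v\in\frac12M(x)$, the second difference at $x'$ is at most $2\epsilon$. By convexity, $v/2\in M(x')$, which proves (5).

If $x'\in x+\frac18M(x)$, then (5) gives $x\in x'+\frac12M(x')$, and so also $M(x')\subset4M(x)$.

Let $s=\lambda/17$. If $x+sM(x)$ and $x'+sM(x')$ share a point $w$, then $M(x')\subset4M(w)\subset16M(x)$. It follows that $x'\in x+\lambda M(x)$. It therefore suffices to bound the number $m$ of pairwise disjoint sets
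$$B_i=x_i+sM_i,\qquad M_i=M(x_i),\quad x_i\in X,$$
since a maximal such family gives the required cover.

**Dual sets.** Let $G^*$ be the convex conjugate of $G$, and put
$$\Gamma(x,p)=G(x)+G^*(p)-\langle p,x\rangle\ge0,\qquad Q_i=\{p:\Gamma(x_i,p)\le\epsilon\}.$$
The set $Q_i$ is the $\epsilon$-subdifferential of $G$ at $x_i$. Its support function is
$$h_i(v)=\inf_{t>0}\frac{G(x_i+tv)-G(x_i)+\epsilon}{t}$$
(Hiriart-Urruty and Lemaréchal, 1993, Theorem XI.2.1.1). Taking $t=1$ and $|v|=1$ shows that $Q_i\subset B(0,5\Lambda)$.

For $v\in\partial M_i$, we have $h_i(v)+h_i(-v)\ge\epsilon$. To see this, subtract an affine function so that $G\ge G(x_i)=0$, and consider parameters $t,t'$ in the two infima. If either is at most $1$, its quotient is at least $\epsilon$. Otherwise, convexity bounds the sum of the quotients below by $G(x_i+v)+G(x_i-v)=\epsilon$.

Thus $Q_i-Q_i\supset\epsilon M_i^\circ$, where $M_i^\circ$ is the polar body. The centroid $p_i$ of $Q_i$ satisfies Minkowski's inclusion $-(Q_i-p_i)\subset k(Q_i-p_i)$. Consequently
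$$Q_i\supset p_i+2E_i,\qquad E_i=\frac{\epsilon}{2(k+1)}M_i^\circ.$$
Put $B_i^*=p_i+E_i$. John's theorem gives $\operatorname{vol}(M_i)\operatorname{vol}(M_i^\circ)\ge c$, so
$$\operatorname{vol}(B_i)\operatorname{vol}(B_i^*)\ge c\,\epsilon^k. \tag{6}$$

**The dual sets have bounded overlap.** Fix $p$ and let $\Sigma=\{x:\Gamma(x,p)\le3\epsilon\}$. Suppose that $p\in B_i^*$, so $p+E_i\subset Q_i$. For $v\in M_i$,
$$\Gamma(x_i+v,p)+\Gamma(x_i-v,p)\le2\Gamma(x_i,p)+\epsilon\le3\epsilon.$$
Hence $B_i\subset\Sigma$. On the other hand, for $x\in\Sigma$ and $e\in E_i$,
$$0\le\Gamma(x,p+e)=\Gamma(x,p)+\Gamma(x_i,p+e)-\Gamma(x_i,p)-\langle e,x-x_i\rangle\le4\epsilon-\langle e,x-x_i\rangle.$$
Hence $\Sigma\subset x_i+8(k+1)M_i$, and $B_i$ occupies a fixed fraction of the volume of $\Sigma$. Since the $B_i$ are disjoint, at most $C$ of the sets $B_i^*$ contain $p$.

**Counting.** We now have $\sum_i\operatorname{vol}(B_i)\le C$ and $\sum_i\operatorname{vol}(B_i^*)\le C\Lambda^k$. By (6) and Cauchy–Schwarz, $m\,\epsilon^{k/2}\le C\Lambda^{k/2}$. ∎

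*Proof of Theorem 3 for $k\ge2$.* The measurement counts follow from Lemmas 4 and 5. The latter applies because each $U_y$ is a supremum of convex $L$-Lipschitz functions that are uniformly bounded at $0$.

After Step 1, invariance under $\ker A_f$ gives
$$|K_y^f(\theta)-K_y^f(\Pi\theta)|\le L\gamma=c_1\epsilon\qquad(\theta\in\Theta,\ f\in V). \tag{7}$$
Let $w=\Pi\theta_i$ be a center. By (7) and the initial width bound,
$$0\le U_y(w)-K_y^f(w)\le C_2\epsilon\qquad(f\in V),$$
where $C_2$ does not depend on $c_1\le1$.

Suppose that $\theta\in S$ has $\Pi\theta=w+c_1v$ with $v\in M(w)$. Convexity gives
$$K_y^f(w)-K_y^f(w-v)\le\frac{K_y^f(w+c_1v)-K_y^f(w)}{c_1}\le K_y^f(w+v)-K_y^f(w).$$
The middle expression therefore lies in
$$\big[\,U_y(w)-U_y(w-v)-C_2\epsilon,\ \ U_y(w+v)-U_y(w)+C_2\epsilon\,\big].$$
This interval does not depend on $f$. Its length is at most $(1+2C_2)\epsilon$, since $G-U_y$ is convex and $v\in M(w)$.

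If $f,f'$ survive the measurement at $\theta_i$, then (7) gives $|K_y^f(w)-K_y^{f'}(w)|\le Cc_1\epsilon$. Combining this with the interval bound and using (7) at $\theta$, we obtain
$$|K_y^f(\theta)-K_y^{f'}(\theta)|\le Cc_1\epsilon\qquad(y\in Y).$$
Lemma 1(c) gives $|f(\theta)-f'(\theta)|\le\epsilon/2$ when $c_1$ is small. ∎

*Proof of Theorem 3 for $k=1$.* Only the number of measurements needs proof. Take $\Phi=[0,1]$ and put $\tau=c_1\epsilon/(dL^2)$.

**Inverting the link.** By Theorem 2 and continuity, each $f\in\mathcal F$ has the form $f(\theta)=\psi_f(\langle a_f,\theta\rangle)$ on $\Theta$, with $|a_f|=1$. We have $c\le|\psi_f'|\le\kappa L$. For the lower bound, let $y$ be an endpoint of $\Phi$ farthest from $f(\theta)$. Convexity and surjectivity give $c\le K_y^f(\theta)\le2|\nabla K_y^f(\theta)|\le C|\psi_f'|$.

By (2), the inverse $\chi_f:[0,1]\to[-1,1]$ satisfies
$$\frac{|x-x'|}{\kappa L}\le|\chi_f(x)-\chi_f(x')|\le C|x-x'|,\qquad |\chi_f''(x)|\le\frac C{\delta(x)}\ \text{ a.e.} \tag{8}$$

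Let $n=\lceil\tau^{-1/2}\rceil$ and choose knots $x_j=\sin^2(\pi j/2n)$ for $0\le j\le n$. The piecewise linear interpolant of $\chi_f$ has error at most $C\tau$. Indeed, the two end intervals have length $O(n^{-2})$. Any other interval, $j$ places from the nearer end, has length $O(j/n^2)$ and distance $\Omega(j^2/n^2)$ from the boundary. The claim follows from (8). Let $h_j$ be the hat functions of this interpolation.

**A linear representation on each part.** Fix $f_0\in V$ at the start of the call. Partition $S$ into $O(\epsilon^{-1/2})$ parts according to which interval of length $\sqrt\epsilon$ contains $\arcsin\sqrt{f_0(\theta)}$.

Fix one part. A measurement at $\theta$ in this part has $|\hat x-f_0(\theta)|\le2\epsilon$. Since $x\mapsto\arcsin\sqrt x$ is $\frac12$-Hölder, only a fixed set of $m\le C\sqrt{\epsilon/\tau}$ hat functions can be nonzero at these estimates. Using only those indices, define vectors in $\mathbb R^p$, $p=d+m$, by
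$$Z=\big(\theta,(h_j(\hat x))_j\big),\qquad \omega_f=\big(a_f,-(\chi_f(x_j))_j\big).$$
Then $|Z|\le\sqrt2$, the entries of $\omega_f$ lie in $[-1,1]$, and
$$\big|\langle\omega_f,Z\rangle-\big(\chi_f(f(\theta))-\chi_f(\hat x)\big)\big|\le C\tau. \tag{9}$$

**Counting.** We use the determinant argument for barycentric spanners (Awerbuch and Kleinberg, 2004). Maintain a basis $Z_1,\dots,Z_p$ such that $|\langle\omega_f,Z_i\rangle|\le C_3\tau$ for all current $f\in V$, where $C_3$ is a large constant. Initially use $\tau$ times the standard basis.

For a new measurement in the part, write $Z=\sum_it_iZ_i$. Suppose all $|t_i|\le2$. By (8) and (9), every $f$ present *before* the measurement satisfies
$$|f(\theta)-\hat x|\le CLp\tau\le CL(d\tau+\sqrt{\epsilon\tau})\le\epsilon/4.$$
This contradicts the choice of $\theta$. Thus some $|t_i|>2$, and we replace $Z_i$ by $Z$. By (8) and (9), the required bound holds for every $f$ that survives the measurement.

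Each replacement at least doubles the absolute determinant. It starts at $\tau^p$ and never exceeds $2^{p/2}$. So each part receives at most $p\log_2(2/\tau)\le\mathrm{poly}\cdot\log(2/\epsilon)$ measurements. ∎

## E Omitted Proofs for Section 4.3

*Proof of Theorem 4.* We have $\mathbb E\mathcal R_N=\mathbb E\sum_t\Delta(\theta_t)$ and $0\le\Delta\le1$. The bound is trivial if $\epsilon_*=1$, so assume $\epsilon_*<1$.

At most $N$ measurements are made. The probability that any is inaccurate is at most $1/N$, so this event contributes at most $1$. Finding the anchor contributes at most $\mathrm{poly}\cdot\iota$.

Suppose all measurements are accurate. Initially $\operatorname{wid}(V,S_0)\le\operatorname{diam}\Phi=1$, so Theorem 3 and Lemma 2 apply inductively. Since $\epsilon_*\ge1/N$, every logarithm in the sample counts is $O(\iota)$. The regret in the phase with accuracy $\epsilon$ is at most
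$$\begin{cases}CL^{k/2}\iota\,\epsilon^{-1-k/2}+\mathrm{poly}\cdot\iota^2\epsilon^{-2},&k\ge2,\\[2pt] \mathrm{poly}\cdot\iota^2\epsilon^{-3/2},&k=1.\end{cases}$$
These bounds sum geometrically over $\epsilon_j>\epsilon_*$. The final deployment adds at most $5L_PN\epsilon_*$. Finally, $L^{k/2}\iota\,\epsilon_*^{-1-k/2}=N\epsilon_*$ and $\epsilon_*\ge N^{-2/(k+4)}$. Substitution proves the theorem. ∎

*Proof of Theorem 5.* We adapt the usual bump construction for continuum-armed bandits (Kleinberg, 2004), keeping the maps inside $\mathcal F$. Translate $\Phi$ so that it contains $B(0,r)$. Let $\Theta=\frac12(\Phi\times B^{d-k})$, where $B^{d-k}$ is the unit ball, and let $\pi(\theta)$ be twice the first $k$ coordinates of $\theta$.

**The loss.** Choose distinct $x',x''\in\operatorname{int}\Phi$ and an event $E$ such that $q(x)=P_x(E)$ satisfies $q(x'')>q(x')$. Define
$$\ell(z;\theta)=\tfrac12\big(1+\mathbf 1_E(z)-q(\pi\theta)\big)\in[0,1].$$
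Under the map $\pi$, every model has risk $1/2$.

Write $x''-x'=le$ with $|e|=1$. For all $x$ sufficiently close to $x'$ and all small $a>0$,
$$\int_0^l\big[q(x+se)-q(x+(s-a)e)\big]\,ds=\int_{l-a}^lq(x+se)\,ds-\int_{-a}^0q(x+se)\,ds\ge ca.$$
The integrand is at most $L_Pa$. By Fubini's theorem, the inequality
$$q(x)-q(x-ae)\ge ca \tag{10}$$
therefore holds on a set of volume at least $c$ inside a fixed compact subset of $\operatorname{int}\Phi$.

Take $a=c_2h^2$, where $c_2$ is a small constant and $h$ is small. We can choose $m\ge ch^{-k}$ points $x_i$ satisfying (10) such that the balls $B(x_i,h)$ are disjoint and contained in $\Phi$.

**The maps.** Let $\zeta:\mathbb R^k\to[0,1]$ be smooth and supported in the unit ball, with $\zeta(0)=1$. Define
$$\psi_i(x)=x-a\,\zeta\big((x-x_i)/h\big)\,e,\qquad \varphi_i=\psi_i\circ\pi.$$
Then $\|D\psi_i-\mathrm{Id}\|\le Cc_2h$ and $\|D^2\psi_i\|\le Cc_2$. Since $\psi_i-\mathrm{id}$ is a contraction, $\psi_i$ is a bijection of $\mathbb R^k$. It fixes the complement of $\Phi$, so it maps $\Phi$ onto $\Phi$.

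The Hessian of $K(y,\psi_i(\cdot))$ is
$$D\psi_i^\top\,\nabla^2K\,D\psi_i+\langle\nabla K,D^2\psi_i\rangle.$$
By compactness, $\nabla^2K\succeq c\,\mathrm{Id}$ on $\Phi\times\Phi$. The Hessian is therefore positive definite when $c_2$ is small. Thus $\varphi_i\in\mathcal F$ for a constant $L$.

Under $\varphi_i$, (10) shows that the optimal risk is at most $\frac12-ca$. Every model with $\pi\theta\notin B(x_i,h)$ has risk $\frac12$.

**Indistinguishability.** Let $N_i$ count the rounds with $\pi\theta_t\in B(x_i,h)$. Write $\mathbb P_0$ and $\mathbb P_i$ for the laws of the interaction under $\pi$ and $\varphi_i$. Some $i$ has $\mathbb E_0N_i\le N/m$. By the chain rule and Lemma 1(a),
$$\mathsf{KL}(\mathbb P_0\|\mathbb P_i)\le Ca^2N/m\le CNh^{k+4}.$$
Choose $h=c_3N^{-1/(k+4)}$, with $c_3$ small enough that this is at most $1/8$ and $m\ge4$. Pinsker's inequality gives $\mathbb E_iN_i\le N/m+N/4\le N/2$. Therefore
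$$\mathbb E_i\mathcal R_N\ge caN/2\ge c\,N^{\frac{k+2}{k+4}}.\qquad∎$$
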